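# Converting noisy and incomplete samples into clean ones at the optimal rate in sparse Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

## Public summary

- In a sparse, well-conditioned Gaussian graphical model with a known or recoverable graph, data with Gaussian errors and missing entries can be converted into data that no test can tell from a clean sample. The law of the corruption must be known.
- The best conversion rate is a ratio of Fisher informations. It is attained even with far more variables than observations.
- If the graph is unknown and its edges are too weak, producing even one clean observation is impossible.

**Abstract:** We ask how many clean observations can be generated from $n$ corrupted observations of a $p$-variate Gaussian graphical model with bounded spectrum and maximum degree $K$. The corruption consists of additive Gaussian errors with known bounded covariance, and of entries missing completely at random under a known law that observes each pair with probability bounded below. Assume that $K+\log p\le n^\gamma$ for a small absolute constant $\gamma$. Assume also that the graph is known, or that all edges are much stronger than $K\sqrt{\log p/n}$. We construct a randomized map whose output is asymptotically indistinguishable, in total variation, from $(\rho-o(1))n$ independent clean observations. Here $\rho$ is the smallest ratio of corrupted to clean Fisher information, and it cannot be improved. For an unknown graph and nontrivial errors that are i.i.d. across coordinates, we also show that one clean observation requires $n>\log(p\kappa^2)/(3\kappa^2)$ when edges of strength $\kappa\in[C/\sqrt p,1/2]$ are allowed.

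**Keywords:** Gaussian graphical model; measurement error; missing data; comparison of experiments; Fisher information

**2020 Mathematics Subject Classification:** 62B15; 62H22

## 1 Introduction

Most methods for large Gaussian graphical models, such as those of Refs. [1–3], are designed for clean data. Corrupted data are usually handled by repairing one method at a time. Ref. [4] used the EM algorithm, Ref. [5] substituted an unbiased surrogate for the Gram matrix, and Ref. [6] restored convexity by a projection. Wang [7] carried that projection into the innovated estimator of Ref. [2] and studied entrywise error and support recovery. Each repair needs its own analysis. None says what the corruption costs for all statistical problems at once.

A general answer is obtained by repairing the data. If $n$ corrupted observations can be turned into $m$ observations with the joint law of a clean sample, then every clean-data procedure applies unchanged. In fixed dimension, Le Cam's theory [8] reduces this question to a comparison of Fisher informations. Related transformations appear in work on sampling correctors [9], sample amplification [10] and average-case reductions [11, 12]. The reductions of Ref. [11] need at least as many observations as variables, and those of Ref. [12] act coordinatewise on Gaussian location models.

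When $p\gg n$, the law of even one clean observation cannot be estimated in total variation. Sampling from a fitted model also fails when $m$ is proportional to $n$, because the estimation error overdisperses all $p$ sample variances.

We show that the Fisher information ratio nevertheless remains the exact conversion rate for sparse models with $p$ as large as $\exp(n^\gamma/2)$, under the conditions in the abstract. No factor depending on $K$ or $\log p$ is lost. To our knowledge, the published results do not give such a conversion for $p\gg n$ at any positive rate.

The construction uses several known ideas.

- The missing information principle and repeated imputation come from the EM algorithm and data augmentation [13, 14].
- Resampling at a fixed sufficient statistic is used in microcanonical simulation [15] and co-sufficient sampling [16].
- Two bodies can nearly exchange temperatures through a grid of contacts between their pieces [17].
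- Grids of local maps that preserve a product law are familiar from the Burke property [18].

We combine them so that Fisher information plays the role of heat capacity.

Section 2 describes the model and the procedure, and Section 3 states the results. Section 4 computes explicit rates and Section 5 discusses limitations. The proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $A^+$ for the pseudoinverse. The Euclidean or Frobenius norm is $|\cdot|$, with inner product $\langle\cdot,\cdot\rangle$. For a graph $G$ on $\{1,\dots,p\}$, let $\mathbb S$ be the space of symmetric matrices supported on its edges and the diagonal, and let $\mathcal P$ be the orthogonal projection onto $\mathbb S$. A scalar added to an operator means a multiple of the identity.

## 2 Gaussian graphical model under measurement errors

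### 2.1 Model setting

Let $x\sim N(0,\Sigma)$ and $\Omega=\Sigma^{-1}\in\mathbb S$. We observe $n$ independent copies of $(w,z)$, where

$$z=W(x+a),\qquad W=\operatorname{diag}(w),\qquad w\in\{0,1\}^p,\qquad a\sim N(0,\Gamma),$$

and $x,a,w$ are independent. Additive error alone corresponds to $W=I$, and missing data alone to $\Gamma=0$.

A *converter* is a randomized map from the data to $\mathbb R^{m\times p}$. Its *error* at $\Omega$ is the total variation distance between the law of its output and $N(0,\Sigma)^{\otimes m}$. This law averages over the data as well as the randomization.

Given $(w,z)$, the vector $x$ has law $N(\mu,\Pi)$, where

$$V=W(\Sigma+\Gamma)W,\qquad \mu=\Sigma V^+z,\qquad R=\Sigma V^+\Sigma,\qquad \Pi=\Sigma-R. \tag{1}$$

The clean and observed Fisher informations are the operators on $\mathbb S$ defined by

$$\langle H,\mathcal I_cH\rangle=\tfrac12\operatorname{tr}(H\Sigma H\Sigma),\qquad \langle H,\mathcal I_oH\rangle=\tfrac12\mathbb E\operatorname{tr}(HRHR).$$

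The missing information $\mathcal I_m=\mathcal I_c-\mathcal I_o$ is positive semidefinite and satisfies

$$\langle H,\mathcal I_mH'\rangle=\mathbb E\operatorname{tr}(H\Pi H'R)+\tfrac12\mathbb E\operatorname{tr}(H\Pi H'\Pi). \tag{2}$$

The conversion rate will be

$$\rho_G(\Omega)=\min_{0\ne H\in\mathbb S}\frac{\langle H,\mathcal I_oH\rangle}{\langle H,\mathcal I_cH\rangle}.$$

### 2.2 Sample conversion by counterflow exchange

The idea is that imputing a row exactly consumes information $\mathcal I_m$, while the completed row carries information $\mathcal I_c$. Each corrupted row therefore yields a surplus $\mathcal I_o$, which is stored and finally spent on clean rows.

Set

$$\ell=\lceil n^\gamma\rceil,\quad \varepsilon=1/\ell,\quad N=\ell^5,\quad N_\pm=(1\pm\varepsilon)N,\quad b=\lfloor\sqrt n\rfloor,\quad \delta=b^{-1/4}.$$

Let $\Omega_0=\Sigma_0^{-1}\in\mathbb S$ be a pilot estimate, and put $\Delta=\Omega-\Omega_0$. In the procedure and its analysis, the quantities in (1) and the three informations are evaluated at $\Omega_0$.

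**Reservoirs.** A reservoir of precision $Q\succ0$ is a random $Y\in\mathbb S$ whose intended law is $N(\Delta,Q^{-1})$. Since $\Delta$ is unknown, a new reservoir is set to $0$. Reservoirs are *merged* by taking their precision-weighted average, and their precisions add. To *split* $Y$ according to $Q=\sum_kQ_k$, draw independent $\xi_k\sim N(0,Q_k^{-1})$ and put

$$Y_k=Y+\xi_k-Q^{-1}\sum_lQ_l\xi_l .$$

If $Y$ has its intended law, this standard operation gives independent $Y_k\sim N(\Delta,Q_k^{-1})$.

**Blocks.** A block is a pair $(U,D)$ of $b\times p$ matrices, representing the data matrix $U+D$. It has one of two modes.

- In an *attached* block, row $r$ belongs to one corrupted observation and has the corresponding $(\mu_r,\Pi_r)$ from (1). We put $\mathcal I=\mathcal I_m$.
- In a *free* block, $(\mu_r,\Pi_r)=(0,\Sigma_0)$. We put $\mathcal I=\mathcal I_c$.

A new block has independent rows $u_r\sim N(\mu_r,\Pi_r)$ and $D=0$. *Releasing* a block makes it free and leaves $(U,D)$ unchanged.

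Let $\mu$ also denote the matrix with rows $\mu_r$, and let $\Pi$ act on a matrix by applying $\Pi_r$ to row $r$. Let $[D]$ be $D$ with its entries clipped to $[-\delta,\delta]$. Define

$$s(X)=\frac{\mathcal P(X^{\rm T}X)}{2b},\qquad J_UD=\frac{\mathcal P(U^{\rm T}D+D^{\rm T}U)}{2b},\qquad s(U,D)=s(U)+J_UD+s([D]).$$

Thus $s(U,D)=s(U+D)$ whenever $\|D\|_{\max}\le\delta$.

**Contacts.** A contact between a block and a reservoir of precision $b\,\mathcal C$ runs the following system for time $\ell$, with a fresh $b\times p$ Brownian motion $B$:

$$\begin{aligned}
{\rm d}U&=-(U-\mu)\,{\rm d}t+\sqrt2\,\Pi^{1/2}{\rm d}B,\\
\dot D&=-D-\Pi\big((U+[D])Y\big),\\
\mathcal CY&-s(U,D)=\text{constant}.
\end{aligned}\tag{3}$$

The last line determines $Y$. The equation for $D$ is then locally Lipschitz with linear growth, so it has a unique solution.

**Exchangers.** An exchanger takes a list of blocks and a list of reservoirs. It puts block $i$ in contact with reservoir $j$ for all $(i,j)$, in lexicographic order. We use two kinds.

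- *Spending:* $N_+$ given reservoirs with $\mathcal C=\mathcal I+\varepsilon$ meet $N$ new blocks.
- *Harvesting:* $N$ given free blocks meet $N_-$ new reservoirs with $\mathcal C=\mathcal I_c$.

The given objects are called *donors* and are discarded afterwards. The new objects are called *receivers* and are kept.

**Algorithm 1.**

1. Compute $\Omega_0$ from $\lceil\varepsilon n\rceil$ observations as in Lemma A.1.
2. Create a new reservoir $Y$ of precision $Q_{\rm in}=N_+b(\mathcal I_m+\varepsilon)$.
3. For each group of $Nb$ unused observations, perform one *cycle*:
   - Split $Y$ into $N_+$ equal parts and spend them on blocks attached to these observations.
   - Release the blocks and harvest them.
   - Merge the harvested reservoirs. Split the result into the next $Y$, of precision $Q_{\rm in}$, and a surplus.
4. Merge the surpluses of all but the first $\ell^3$ cycles. Split off $\lceil m/(Nb)\rceil$ groups of $N_+$ reservoirs of precision $b(\mathcal I_c+\varepsilon)$, and spend each group on free blocks.
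5. Return the first $m$ rows of the resulting matrices $U+D$, with independent $N(0,e^{-\ell^2})$ noise added to each entry.

If $\Omega_0$ or a required precision is not positive definite, return $0$.

## 3 Theoretical properties

### 3.1 Technical conditions

**Condition 1.** $\Omega\in\mathcal G(M,K)$, meaning that its eigenvalues lie in $[M^{-1},M]$ and each row has at most $K$ nonzero off-diagonal entries. We take $K\ge1$.

**Condition 2.** $\Gamma$ and the law of $w$ are known, $\|\Gamma\|\le M_1$, and $\mathbb E(w_iw_j)\ge M_1^{-1}$ for all $i,j$.

Condition 1 is the model class of Refs. [2, 7]. Condition 2 allows correlated errors and dependent missingness. No irrepresentable condition is imposed. We write $\mathcal G(M,K,\kappa)$ for the subclass whose nonzero off-diagonal entries have absolute value at least $\kappa\in(0,1]$.

### 3.2 Main results

**Theorem 1.** There is an absolute constant $\gamma>0$ with the following property. Assume Condition 2, $n\ge C$ and $K+\log p\le n^\gamma$, where $C$ depends only on $M$ and $M_1$.

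(a) Let $G$ be a given graph of maximum degree at most $K$. Algorithm 1 has error at most $\exp(-n^\gamma)$ at every $\Omega\in\mathcal G(M,K)\cap\mathbb S$ for which

$$m\le\big(\rho_G(\Omega)-Cn^{-\gamma}\big)n.$$

(b) Let $\kappa$ and $\beta\in(0,1/2)$ be given, but not the graph. There is a converter with error at most $\beta+\exp(-n^\gamma)$ at every $\Omega\in\mathcal G(M,K,\kappa)$ for which

$$m\le\big(\rho_G(\Omega)-Cn^{-\gamma}\big)n-CK^2\kappa^{-2}\log(p/\beta),$$

where $G$ is the graph of $\Omega$.

Consequently, any test, confidence region or estimator for $m$ clean observations can be run on the output. Its level, power, coverage, or risk under a loss in $[0,1]$ changes by at most the stated error.

The next theorem shows that the rate is optimal near every parameter value.

**Theorem 2.** Assume Conditions 1 and 2, let $\Omega\in\mathbb S$, and fix $\eta\in(0,1)$. There are $c,C>0$, depending only on $M,M_1,\eta$, such that the following holds for $n\ge C$ and $m\ge(\rho_G(\Omega)+\eta)n$. For some $\Omega'\in\mathbb S$ with $|\Omega'-\Omega|=n^{-1/2}$, every converter has error at least $c$ at $\Omega$ or at $\Omega'$.

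A condition on edge strength is also necessary in Theorem 1(b).

**Theorem 3.** Let $\Gamma=\sigma^2I$, let the $w_i$ be independent Bernoulli$(\pi)$ variables, and suppose $\varrho=\pi/(1+\sigma^2)<1$. There is $C=C(\varrho)$ such that if

$$\frac C{\sqrt p}\le\kappa\le\frac12\qquad\text{and}\qquad n\le\frac{\log(p\kappa^2)}{3\kappa^2},$$

then every converter has error greater than $1/2$ at some $\Omega\in\mathcal G(2,1,\kappa)$, even for $m=1$.

For these errors, take $M\ge2$, bounded $K$, and $n^{1+c}\le p\le\exp(n^\gamma/2)$ with fixed $c>0$. Theorems 1 and 3 then locate a transition at the scale $\kappa\asymp\sqrt{\log p/n}$. Well above it, the full Fisher rate is available. Below a small multiple of it, not one clean observation can be generated.

## 4 Examples

For isotropic additive errors there is a zero–one law with an explicit threshold.

**Corollary 1.** Fix $M>1$ and $\sigma>0$, and let $\Gamma=\sigma^2I$ and $W=I$. Suppose that $n,p\to\infty$, $K+\log p\le n^\gamma$, $K^2\log p=o(n\kappa^2)$ and $m/n\to r\in(0,\infty)$. Then the minimax error over $\mathcal G(M,K,\kappa)$ tends to

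$$0\quad\text{if } r<(1+\sigma^2M)^{-2},\qquad\qquad 1\quad\text{if } r>(1+\sigma^2M)^{-2}.$$

For $M=2$ and the noise level $\sigma=0.2$ used in Ref. [7], the threshold is about $0.857$.

With missing entries, $\Gamma=\sigma^2I$ and $\Omega=\omega I$, formula (1) gives $R=W\Sigma/(1+\sigma^2\omega)$. Hence

$$\rho_G(\Omega)=(1+\sigma^2\omega)^{-2}\min\mathbb E(w_iw_j),$$

where the minimum runs over the diagonal and the edges of $G$. If $\sigma=0$, $G$ has an edge, and each entry is missing independently with probability $0.1$, the rate is $0.81$. Keeping only the complete rows gives $0.9^p$.

## 5 Conclusions

Under Conditions 1 and 2, with $K+\log p\le n^\gamma$ and a known or recoverable graph, $n$ corrupted observations are worth $(\rho_G(\Omega)+o(1))n$ clean ones. For an unknown graph with weak edges, no such conversion is possible in the setting of Theorem 3.

The results have three limitations.

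- Missingness is the only multiplicative error covered. Unobserved multipliers and non-Gaussian additive errors, which Ref. [7] also considers, are not treated.
- The exponent $\gamma$ is small and has not been optimized.
- Algorithm 1 is explicit, but we have not analyzed its discretization or tested it numerically.

## Appendix

Until the end of the proof of Theorem 1, the constants $c,C$ depend only on $M,M_1$, and $n$ is large. We write $A\lesssim B$ for $A\le C\ell^kB$ with an absolute exponent $k$. Only finitely many exponents occur, and none depends on $\gamma$. We choose $\gamma$ so small that $\ell^k\delta\to0$ for all of them. Recall that $K\le\ell$ and $p\le e^\ell$.

We use three elementary facts. First, the eigenvalues of $V$ on the observed coordinates lie in $[c,C]$. Hence $\langle H,\mathcal I_oH\rangle\ge c\,\mathbb E|W\Sigma H\Sigma W|^2$, and Condition 2 gives

$$c\preceq\mathcal I_o\preceq\mathcal I_c\preceq C. \tag{A1}$$

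Second, replacing $\Omega$ by $\Omega_0$ changes $\Sigma$, $R$ and the informations by at most $C\|\Delta\|$ in operator norm, provided $\|\Delta\|\le1/(2M)$. Third, by Cauchy–Schwarz,

$$|Hu|\le\sqrt{K+1}\,\|u\|_{\max}|H|\qquad(H\in\mathbb S,\ u\in\mathbb R^p). \tag{A2}$$

**Lemma A.1.** Let $t\ge1$ and $n_0\ge t+\log p$. From $n_0$ observations one can compute $\hat\Omega$ such that, with probability at least $1-e^{-t}$,

$$\|\hat\Omega-\Omega\|_{\max}\le CK\sqrt{(t+\log p)/n_0}.$$

**Proof.** This is the argument of Ref. [1]. Let $\hat\Sigma_{ij}$ be the sample mean of $z_iz_j/\mathbb E(w_iw_j)-\Gamma_{ij}$. By Bernstein's inequality, $\|\hat\Sigma-\Sigma\|_{\max}\le\lambda=C\sqrt{(t+\log p)/n_0}$ with the stated probability.

The columns of $\Omega$ have $\ell_1$ norm at most $L=M\sqrt{K+1}$. Let $\hat\omega_j$ minimize the $\ell_1$ norm subject to $\|\hat\Sigma\hat\omega_j-e_j\|_{\max}\le L\lambda$. The true column is feasible, so $\|\hat\omega_j\|_1\le L$ and $\|\Sigma\hat\omega_j-e_j\|_{\max}\le2L\lambda$. Multiplying by $\Omega$ bounds the error by $2L^2\lambda$. ∎

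Take $t=2\ell$ and $\Omega_0=\mathcal P(\hat\Omega+\hat\Omega^{\rm T})/2$. With probability at least $1-e^{-2\ell}$ we have $\|\Delta\|\lesssim n^{-1/2}$, and hence $\|\Delta\|\le b^{-1/2}$. We condition on such a pilot.

**The ideal run.** We compare Algorithm 1 with a run that knows $\Delta$, marked by $\circ$. It uses the same data, the same processes $U$ and the same splitting noises. It differs in three ways.

1. Clipping is omitted.
2. A new reservoir is drawn independently from its intended law.
3. In a new block, write $u_r=\mu_r+\Pi_r^{1/2}g_r$ with $g_r$ standard normal, and put $\Theta_r=I+\Pi_r^{1/2}\Delta\Pi_r^{1/2}$. Row $r$ of $X^\circ=U+D^\circ$ is set to

$$x_r^\circ=\mu_r+\Pi_r^{1/2}\big(\Theta_r^{-1/2}g_r-\Theta_r^{-1}\Pi_r^{1/2}\Delta\mu_r\big). \tag{A3}$$

**Lemma A.2.** At each fixed moment of the ideal run, all existing reservoirs and blocks $X^\circ$ are independent, where an attached block is taken together with its observations. Each reservoir has its intended law. The rows of a free block are i.i.d. $N(0,\Sigma)$. In an attached block, the triples $(x_r^\circ,w_r,z_r)$ are i.i.d. copies of $(x,w,z)$.

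**Proof.** Under $\Omega$, the conditional law of a row is $N(\mu_r,\Pi_r)$ reweighted by $\exp(-x^{\rm T}\Delta x/2)$. This is the law of (A3). Splitting, merging, releasing and discarding preserve the assertion, so it remains to consider a contact.

Condition on the attached observations and let $\nu=\bigotimes_rN(\mu_r,\Pi_r)$. The joint density of the block $X$ and the reservoir $Y$, relative to $\nu\otimes{\rm d}Y$, is proportional to

$$\exp\Big(-\frac b2\langle Y,\mathcal CY\rangle+b\langle\Delta,A\rangle\Big),\qquad A=\mathcal CY-s(X).$$

Given $A$, the law of $X$ is therefore proportional to $e^{-F}\nu$, where

$$F(X)=\frac b2\big\langle A+s(X),\mathcal C^{-1}(A+s(X))\big\rangle,\qquad \nabla F=XY.$$

Without clipping, (3) keeps $A$ fixed and gives

$${\rm d}X=-(X-\mu)\,{\rm d}t-\Pi\nabla F\,{\rm d}t+\sqrt2\,\Pi^{1/2}{\rm d}B.$$

In coordinates that make $\nu$ standard normal, this is the Langevin diffusion for $e^{-F}\nu$. A Langevin diffusion for a smooth, positive, integrable density on Euclidean space is conservative and preserves that density (Ref. [19], Chapter 3). The contact involves no other object, so the joint law is preserved. ∎

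On matrices whose $r$th row lies in the range of $\Pi_r$, we use the Hilbert norm

$$\|d\|_\Pi^2=b^{-1}\sum_rd_r^{\rm T}\Pi_r^+d_r .$$

Both $D$ and $D^\circ$ stay in this space. We have $|d|/\sqrt b\le C\|d\|_\Pi$ and $\|\Pi d\|_\Pi\le C|d|/\sqrt b$. In particular, releasing a block increases the norm by at most a constant factor.

Write $J_t=J_{U(t)}$. Its adjoint is $J_t^*H=\Pi(U(t)H)$, and (A2) gives $\|J_t\|\lesssim\|U(t)\|_{\max}$. Measuring time from the start of a contact, put

$$\mathcal K_t=\int_0^te^{-(t-t')}J_tJ_{t'}^*\,{\rm d}t'.$$

**Lemma A.3.** With probability at least $1-e^{-\ell^2/2}$, the following hold throughout the run.

(i) For every block, $\sup_t\|U\|_{\max}\lesssim1$ and $\sup_t\|D^\circ\|_{\max}\le\delta$.

(ii) For every contact,

$$\int_0^\ell\|Y^\circ\|\,{\rm d}t+\int_0^\ell e^{-(\ell-t)}\|\mathcal K_t-\mathcal I\|\,{\rm d}t+\|\mathcal K_\ell-\mathcal I\|\le\delta.$$

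(iii) At its creation, every new object satisfies $|Y^\circ|\le e^{\ell^2}$ or $\|D^\circ\|_\Pi\le e^{\ell^2}$, as appropriate.

**Proof.** We bound $L^q$ norms with $q=\ell^2$. A maximum of at most $e^q$ variables costs a factor $e$, and time integrals are handled by Minkowski's inequality. Each block lives for time $\lesssim1$.

*The process $U$.* Its rows are i.i.d. Given its mask, a row is a centered Gaussian process. Within either mode,

$$\mathbb E[u(t')u(t)^{\rm T}\mid w]=R+e^{-|t-t'|}\Pi+O(\|\Delta\|) \tag{A4}$$

in operator norm, where $R=0$ in free mode. Indeed, $\operatorname{Cov}(\mu_r\mid w)=R+O(\|\Delta\|)$ in attached mode, so a row has covariance $\Sigma_0+O(\|\Delta\|)$ at release. Each entry is a Gaussian variable plus an Ornstein–Uhlenbeck process, both of bounded variance. Hence $\sup_t\|U\|_{\max}\lesssim1$ in $L^q$.

*The processes $Y^\circ$ and $D^\circ$.* By Lemma A.2 and $\|\mathcal C^{-1}\|\lesssim1$, at every fixed time

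$$\|Y^\circ\|\le\|\Delta\|+(K+1)\|Y^\circ-\Delta\|_{\max}\lesssim b^{-1/2}\quad\text{in }L^q.$$

By the same lemma, $x_r^\circ\sim N(0,\Sigma)$ is independent of $(\Pi_r,Y^\circ)$. So each entry of $\Pi_rY^\circ x_r^\circ$ is $\lesssim b^{-1/2}$ in $L^q$. The initial entries of $D^\circ$ satisfy the same bound by (A3). Integrating $\dot D^\circ=-D^\circ-\Pi(X^\circ Y^\circ)$ gives $\sup_t\|D^\circ\|_{\max}\lesssim b^{-1/2}$ in $L^q$.

*The operator $\mathcal K_t$.* The operator $J_tJ_{t'}^*$ is an average of $b$ i.i.d. operators $A_r$, with bilinear forms

$$(H,H')\mapsto u_r(t)^{\rm T}H\Pi_rH'u_r(t').$$

By (A2), $\|A_r\|\lesssim1$ in $L^q$. Since $\dim\mathbb S\le e^q$, symmetrization and the noncommutative Khintchine inequality [20] give

$$\Big(\mathbb E\Big\|\frac1b\sum_r(A_r-\mathbb EA_r)\Big\|^q\Big)^{1/q}\le C\sqrt{q/b}\,\big(\mathbb E\|A_1\|^q\big)^{1/q}\lesssim b^{-1/2}.$$

By (A4), $\mathbb EA_r$ is within $C\|\Delta\|$ of the operator with form

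$$\mathbb E\operatorname{tr}(H\Pi H'R)+e^{-|t-t'|}\,\mathbb E\operatorname{tr}(H\Pi H'\Pi).$$

Integrating against $e^{-(t-t')}$ and comparing with (2), or with $\mathcal I_c$ in free mode, gives $\|\mathcal K_t-\mathcal I\|\lesssim b^{-1/2}+e^{-t}$ in $L^q$.

Thus the sum in (ii) is $\lesssim b^{-1/2}=\delta^2$ in $L^q$. The quantities in (iii) are $\lesssim\sqrt p$ in $L^q$. Markov's inequality and a union bound over at most $n^2$ objects and contacts finish the proof. ∎

We now work on this event, on which the ideal run also solves (3). Define the *discrepancies*

$$v=Y-Y^\circ,\qquad d=D-D^\circ,\qquad \tau=s(U,D)-s(U,D^\circ).$$

Since $s(A)-s(A')=J_{(A+A')/2}(A-A')$ and clipping is a contraction, (A2) gives

$$|\tau-J_td|\lesssim\delta\|d\|_\Pi. \tag{A5}$$

During a contact, $h=\mathcal Cv-\tau$ is constant. Put $P=\mathcal I(\mathcal C+\mathcal I)^{-1}$. This operator is self-adjoint. It satisfies $0\preceq P\preceq1/2$ when spending, and $P=1/2$ when harvesting.

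**Lemma A.4.** In every contact, with $d_0=\|d(0)\|_\Pi$ and an absolute exponent $k$,

$$|\tau(\ell)+Ph|\lesssim\delta(|h|+d_0),\qquad \|d(\ell)\|_\Pi\le C\ell^k|h|+d_0/4.$$

**Proof.** Subtracting the two runs gives

$$\dot d=-d-J_t^*v-\Pi\big([D]v+([D]-D^\circ)Y^\circ\big),\qquad v=\mathcal C^{-1}(h+\tau).$$

Put $\mathcal A_t=1+J_t^*\mathcal C^{-1}J_t$. By (A2) and (A5),

$$\dot d=-\mathcal A_td-J_t^*\mathcal C^{-1}h+r_t,\qquad \|r_t\|_\Pi\lesssim(\delta+\|Y^\circ\|)(\|d\|_\Pi+|h|).$$

Since $\mathcal A_t\succeq1$, the linear propagator from $t'$ to $t$ has norm at most $e^{-(t-t')}$. Duhamel's formula and Lemma A.3(ii) give

$$\sup_t\|d\|_\Pi\lesssim d_0+|h|+\delta\sup_t\|d\|_\Pi .$$

The last term can be absorbed. Hence $\sup_t\|d\|_\Pi\lesssim d_0+|h|$ and $\int_0^\ell\|r_t\|_\Pi\,{\rm d}t\lesssim\delta(d_0+|h|)$.

Now put

$$v_*=(\mathcal C+\mathcal I)^{-1}h,\qquad d_*(t)=-\int_0^te^{-(t-t')}J_{t'}^*v_*\,{\rm d}t'.$$

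Then $J_td_*=-\mathcal K_tv_*$ and $\|d_*\|_\Pi\lesssim|h|$. Substitution gives

$$\frac{\rm d}{{\rm d}t}(d-d_*)=-\mathcal A_t(d-d_*)+J_t^*\mathcal C^{-1}(\mathcal K_t-\mathcal I)v_*+r_t.$$

By Duhamel's formula, Lemma A.3(ii) and $e^{-\ell}\le\delta$,

$$\|d(\ell)-d_*(\ell)\|_\Pi\lesssim\delta(d_0+|h|).$$

This proves the second claim. The first follows from (A5), $\|\mathcal K_\ell-\mathcal I\|\le\delta$ and $\mathcal Iv_*=Ph$. ∎

The next lemma shows that receivers forget their initial values. For $\bar v\in\mathbb S$ and $\zeta>0$, call a reservoir *$(\bar v,\zeta)$-accurate* if $|v-\bar v|\le\zeta$. Call a block $(\bar v,\zeta)$-accurate if $|\tau+\mathcal I\bar v|\le\zeta$ and $\delta\|d\|_\Pi\le\zeta$.

**Lemma A.5.** Let $\zeta\ge\delta|\bar v|+e^{-\ell^2}$. If all donors enter an exchanger $(\bar v,\zeta)$-accurate, then all receivers leave it $(\bar v,\zeta')$-accurate with $\zeta'\lesssim\zeta$.

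**Proof.** At contact $(i,j)$, let $h_{ij}$ be the conserved discrepancy and let $d_{ij}$ be the incoming value of $\|d\|_\Pi$. Put

$$f_{ij}=h_{ij}-(\mathcal C+\mathcal I)\bar v .$$

By Lemma A.4, the outgoing discrepancies satisfy

$$\tau+\mathcal I\bar v=-Pf_{ij}+r_{ij},\qquad \mathcal C(v-\bar v)=(1-P)f_{ij}+r_{ij}, \tag{A6}$$

where

$$|r_{ij}|\lesssim\delta|f_{ij}|+\delta d_{ij}+\zeta,\qquad d_{i,j+1}\le C\ell^k(|f_{ij}|+|\bar v|)+d_{ij}/4. \tag{A7}$$

Set $f_{0j}=f_{i0}=0$. Let $r_{0j}$ be the initial value of $\mathcal C(v-\bar v)$ for reservoir $j$, and let $r_{i0}$ be the initial value of $\tau+\mathcal I\bar v$ for block $i$. Then

$$f_{ij}=(1-P)f_{i-1,j}+Pf_{i,j-1}+r_{i-1,j}-r_{i,j-1}.$$

The solution is

$$f_{ij}=\sum_{i'=1}^{i}\sum_{j'=1}^{j}\Phi_{i-i',j-j'}(r_{i'-1,j'}-r_{i',j'-1}),\qquad \Phi_{ij}=\binom{i+j}{i}(1-P)^iP^j. \tag{A8}$$

Let $\alpha=\varepsilon/4$ when spending and $\alpha=-\varepsilon/4$ when harvesting. Put $\vartheta_{ij}=(1-\alpha)^{-i}(1+\alpha)^{-j}$. Every eigenvalue $\lambda$ of $P$ satisfies

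$$(1-\lambda)(1-\alpha)+\lambda(1+\alpha)\le1.$$

The binomial theorem therefore gives $\|\Phi_{ij}\|\le\min(1,\vartheta_{ij})$. On the side of the grid where the receivers enter, $\vartheta_{ij}\ge1$. The donors outnumber the receivers by $\varepsilon N$, so on the side where the receivers leave,

$$\vartheta_{ij}\le(1-\alpha^2)^{-N}(1+|\alpha|)^{-\varepsilon N}\le e^{-\ell^3/16}.$$

Define the weights $\Psi_{ij}=\zeta(1+e^{2\ell^2}\vartheta_{ij})$. Neighboring weights differ by a factor of at most $2$, and

$$\|\Phi_{i-i',j-j'}\|\,\Psi_{i'j'}\le\Psi_{ij}.$$

The boundary values $|r_{0j}|$, $|r_{i0}|$ and $\delta d_{i1}$ are $\lesssim$ their weights. For donors this is the hypothesis. For receivers it follows from Lemma A.3(iii), (A5) and the lower bound on $\zeta$.

Let $A_1=\max|f_{ij}|/\Psi_{ij}$ and $A_2=\max\delta d_{ij}/\Psi_{ij}$. The second inequality in (A7) gives $A_2\lesssim1+\delta A_1$, after absorbing $A_2/2$. The first then gives $|r_{ij}|\lesssim(1+\delta A_1)\Psi_{ij}$. The sum in (A8) has at most $2N^2\lesssim1$ terms, so $A_1\lesssim1+\delta A_1$. Hence $A_1,A_2\lesssim1$.

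Where the receivers leave, $\Psi_{ij}\le2\zeta$. The claim now follows from (A6) and (A7). ∎

**Proof of Theorem 1.**

**Step 1: The precisions suffice.** Let $n'\ge n/3$ observations be available for the cycles. Each surplus has precision

$$N_-b\,\mathcal I_c-N_+b(\mathcal I_m+\varepsilon)\succeq Nb(\mathcal I_o-C\varepsilon)\succ0.$$

Since $(\ell^3+1)Nb\le\varepsilon n$, the merged surplus has precision at least $n'\mathcal I_o-C\varepsilon n$. For $m\le n$, item 4 of Algorithm 1 needs at most $m\mathcal I_c+C\varepsilon n$. By (A1) and $\|\Delta\|\le\varepsilon$, all splits are possible if

$$m\le\rho_G(\Omega)n'-C\varepsilon n. \tag{A9}$$

In part (a), $n'=n-\lceil\varepsilon n\rceil$, so (A9) follows from the hypothesis.

**Step 2: The discrepancy contracts.** Suppose that $Y$ enters a cycle with discrepancy $v$. After splitting, every part has discrepancy exactly $v$. Apply Lemma A.5 with $\bar v=v$ and $\zeta=\delta|v|+e^{-\ell^2}$. The attached blocks leave with

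$$|\tau+\mathcal I_mv|+\delta\|d\|_\Pi\lesssim\zeta .$$

After release they are $(\mathcal I_c^{-1}\mathcal I_mv,\zeta')$-accurate for some $\zeta'\lesssim\zeta$. We may take $\zeta'$ large enough to apply Lemma A.5 again. The next $Y$ and the surplus therefore have a common discrepancy $v'$ with

$$|v'-\mathcal I_c^{-1}\mathcal I_mv|\lesssim\delta|v|+e^{-\ell^2}.$$

In the norm $|v|_c=\langle v,\mathcal I_cv\rangle^{1/2}$, the operator $\mathcal I_c^{-1}\mathcal I_m$ has norm at most $1-c$, by (A1). Thus, with the same constants in every cycle,

$$|v'|_c\le(1-c/2)|v|_c+C\ell^ke^{-\ell^2}.$$

Initially $|v|\le e^{\ell^2}$. After $\ell^3$ cycles, every surplus has discrepancy $\lesssim e^{-\ell^2}$, and so does their average. A last application of Lemma A.5 shows that every output block has $\|d\|_\Pi\lesssim e^{-\ell^2}/\delta$.

**Step 3: Total variation.** On the event of Lemma A.3, and before the final noise is added, the two outputs differ by at most $ne^{-\ell^2}$ in Frobenius norm. The final noise is independent of both runs. After it is added, the two laws are therefore within $e^{-\ell^2/2}+ne^{-\ell^2/2}$ in total variation.

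By Lemma A.2, the ideal output has law exactly $N(0,\Sigma+e^{-\ell^2}I)^{\otimes m}$. By Pinsker's inequality, this is within $C\sqrt{mp}\,e^{-\ell^2}$ of the clean law. Adding the failure probability $e^{-2\ell}$ of the pilot leaves a total below $e^{-\ell}$. This proves (a).

For (b), apply Lemma A.1 to $n_0=\lceil C'K^2\kappa^{-2}\log(p/\beta)\rceil$ separate observations and threshold at $\kappa/2$. For a suitable $C'$, this finds $G$ with probability at least $1-\beta$. Then run Algorithm 1 with $n'=n-n_0-\lceil\varepsilon n\rceil$. If the constant $C$ in the theorem is large enough, the hypothesis implies both $n'\ge n/3$ and (A9). ∎

**Proof of Theorem 2.** Let $H$ attain $\rho=\rho_G(\Omega)$ with $|H|=1$, and put $\Omega'=\Omega+n^{-1/2}H$. By discarding rows, we may assume $m=\lceil(\rho+\eta)n\rceil$.

Two centered Gaussian laws whose covariances have relative eigenvalues $\lambda_k$ have Hellinger affinity $\prod_k\big(2\sqrt{\lambda_k}/(1+\lambda_k)\big)^{1/2}$. Given $w$, one corrupted observation satisfies

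$$\sum_k(\lambda_k-1)^2=n^{-1}\operatorname{tr}(HRHR)+O(n^{-3/2}),$$

uniformly in $p$ and $w$. Averaging over $w$, its affinity is $1-\langle H,\mathcal I_oH\rangle/(8n)+O(n^{-3/2})$. The clean case is the same with $R=\Sigma$.

Put $i=\langle H,\mathcal I_cH\rangle\in[c,C]$. The corrupted sample has affinity $e^{-\rho i/8}+O(n^{-1/2})$, and the clean sample has affinity $e^{-(\rho+\eta)i/8}+O(n^{-1/2})$. A randomized map cannot decrease affinity. Moving each of two laws by at most $\beta$ in total variation changes their affinity by at most $2\sqrt{2\beta}$. Hence the larger of the two errors is bounded below. ∎

**Proof of Corollary 1.** Here $R=\Sigma(\Sigma+\sigma^2I)^{-1}\Sigma\succeq\Sigma/(1+\sigma^2M)$. The function $\operatorname{tr}(HRHR)$ is increasing in $R\succeq0$, so $\rho_G(\Omega)\ge(1+\sigma^2M)^{-2}$. Theorem 1(b) with $\beta=1/p$ gives the first claim.

For the second, choose $\omega\in(M^{-1},M)$ with $\rho=(1+\sigma^2\omega)^{-2}<r$. Let $\Omega$ be diagonal with entries $\omega\pm n^{-1/2}$, the signs being independent and uniform. Put $i=1/(2\omega^2)$, and let $\Phi$ be the standard normal distribution function.

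By the central limit theorem, the Bayes rule for one sign succeeds with probability tending to $\Phi(\sqrt{ri})$ from the clean sample, and to $\Phi(\sqrt{\rho i})$ from the corrupted sample. Given the corrupted sample, the signs are independent. So any randomized rule based on it recovers a fraction of at most $\Phi(\sqrt{\rho i})+o_P(1)$ of them. The clean rule recovers a fraction $\Phi(\sqrt{ri})+o_P(1)$.

Consider the event that the clean rule's fraction exceeds the midpoint of these limits. Its probability tends to $1$ on clean data and to $0$ on the output of any converter. The error averaged over the signs therefore tends to $1$. ∎

The last proof needs a sampling inequality. It is a penalized variant of the cut-norm bounds for random submatrices in Ref. [21].

**Lemma A.6.** Let $Z_1,\dots,Z_r,Z_1',\dots,Z_r'$ be i.i.d. Let $L$ be a square-integrable kernel whose integral operator has norm at most $\lambda>0$. Then

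$$\Xi=\max_{u,v\in[-B,B]^r}\Big\{\frac1{r^2}\sum_{i,j}L(Z_i,Z_j')u_iv_j-\frac\lambda{2r}(|u|^2+|v|^2)\Big\}$$

satisfies $\Xi\ge0$ and $\mathbb E\,\Xi\le4B^2\|L\|_{L^2}/\sqrt r$.

**Proof.** Taking $u=v=0$ shows $\Xi\ge0$. The function $\varphi(t)=\max_{|u|\le B}(ut-\lambda u^2/2)$ is $B$-Lipschitz, and $0\le\varphi(t)\le t^2/(2\lambda)$. Maximizing over $u$ produces the average

$$r^{-1}\sum_i\varphi\Big(r^{-1}\sum_jL(Z_i,Z_j')v_j\Big).$$

Condition on the $Z_j'$ and replace this average by its expectation. By symmetrization and contraction [22], with Rademacher signs $\epsilon_i$, the expected cost is at most

$$2B\,\mathbb E\max_vr^{-2}\sum_{i,j}\epsilon_iL(Z_i,Z_j')v_j\le2B^2\|L\|_{L^2}/\sqrt r.$$

What remains is the supremum, over $v$ and over functions $g$ bounded by $B$, of

$$r^{-1}\sum_j\big(v_jL^*g(Z_j')-\lambda v_j^2/2\big)-\lambda\,\mathbb Eg^2/2.$$

Maximize over $v$ and repeat the argument for the $Z_j'$, at the same cost. This leaves $\sup_g\{\mathbb E\varphi(L^*g)-\lambda\,\mathbb Eg^2/2\}\le0$. ∎

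**Proof of Theorem 3.** Constants now depend only on $\varrho$. Put $\lambda=\kappa(1+3\varrho)/4$, and choose $\eta=\eta(\varrho)>0$ such that

$$\lambda(1+\eta)/(1-\eta)\le(1-4\eta)\kappa .$$

**Step 1: A prior and a test.** Take $p_0=\lfloor p/2\rfloor$ left nodes and $p_0$ right nodes. Choose a uniformly random list of $k=\lfloor\eta p_0\rfloor$ disjoint left–right pairs $(I_l,J_l)$, with independent uniform signs $s_l$. Let $\Sigma$ have unit diagonal, entries $s_l\kappa$ on these pairs, and zeros elsewhere. Then $\Sigma^{-1}\in\mathcal G(2,1,\kappa)$.

Choose $B$ with $\Pr(|N(0,1)|\le B)^2\ge1-\eta$. Given a vector in $\mathbb R^p$, clip its left and right parts to $[-B,B]$ to obtain $u$ and $v$. Reset both to zero if $|u|^2+|v|^2>2(1+\eta)p_0$. Put

$$S=k^{-1}\sum_ls_lu_{I_l}v_{J_l}.$$

Let $\psi$ equal $0$ below $(1-3\eta)\kappa$, equal $1$ above $(1-2\eta)\kappa$, and be linear in between.

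For a clean vector, the summands before resetting are independent given $\Sigma$. Each has mean at least $(1-\eta)\kappa$, by the Hermite expansion of the odd clipping function. Resetting has probability at most $C/p$. Chebyshev's inequality gives

$$\mathbb E\psi(S)\ge1-C/(p\kappa^2). \tag{A10}$$

**Step 2: The likelihood ratio of one edge.** Let $Z_i$ be column $i$ of the data, including its mask. Let $L_\pm$ be the density of two corrupted columns with latent correlation $\pm\kappa$, relative to independent columns, and put $L=(L_+-L_-)/2$.

Let $\mathcal T$ be conditional expectation given a corrupted column, and let $\mathcal H_j$ be the projection onto the $j$th Hermite chaos of the latent column. By Mehler's formula, $L_\pm$ is the kernel of $\mathcal T\sum_j(\pm\kappa)^j\mathcal H_j\mathcal T^*$. Hence

$$\|L_\pm\|_{L^2}\le\Lambda:=(1-\kappa^2)^{-n/2}\le e^{2n\kappa^2/3}\le(p\kappa^2)^{2/9}.$$

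The conditional means of the latent entries are orthogonal and have variance $\varrho$. Thus $\|\mathcal T\mathcal H_1\mathcal T^*\|=\varrho$. Since $\sum_{j\text{ odd}}\kappa^j\mathcal H_j\preceq\kappa^3+(\kappa-\kappa^3)\mathcal H_1$, the operator $L$ has norm at most $\kappa^3+(\kappa-\kappa^3)\varrho\le\lambda$.

**Step 3: The output of a converter fails the test.** Now compute $S$ from the output of a converter, and let $S'$ be $S$ with its first summand omitted. By exchangeability and the Lipschitz property of $\psi$,

$$(1-3\eta)\kappa\,\mathbb E\psi(S)\le\mathbb E[S\psi(S)]\le\mathbb E[s_1u_{I_1}v_{J_1}\psi(S')]+\frac{B^4}{\eta\kappa k}.$$

Let $\mathbb E_0$ refer to the model with the first edge deleted. Given the other edges, $(I_1,J_1)$ is uniform on an $r\times r$ set of pairs, where $r=p_0-k+1\ge(1-\eta)p_0$. Summing over these pairs and using Lemma A.6,

$$\begin{aligned}
\mathbb E[s_1u_{I_1}v_{J_1}\psi(S')]&=\mathbb E_0\Big[\psi(S')\,r^{-2}\sum_{i,j}L(Z_i,Z_j)u_iv_j\Big]\\
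&\le(1-4\eta)\kappa\,\mathbb E_0\psi(S')+4B^2\Lambda/\sqrt r.
\end{aligned}$$

Given the other edges and their signs, the density of the data relative to the deleted-edge model is $r^{-2}\sum_{i,j}\frac12(L_++L_-)(Z_i,Z_j)$. Its centered summands are orthogonal, because an edge does not change the law of a single column. Its standard deviation is therefore at most $\Lambda/r$, and

$$\mathbb E_0\psi(S')\le\mathbb E\psi(S)+\frac{B^2}{\eta\kappa k}+\frac\Lambda r.$$

Combining the last three displays gives

$$\mathbb E\psi(S)\le C\Big(\frac\Lambda{\kappa\sqrt p}+\frac1{p\kappa^2}\Big)\le C(p\kappa^2)^{-5/18}.$$

When $p\kappa^2$ is large, this is smaller than the bound in (A10) by more than $1/2$. Since $0\le\psi\le1$, the error averaged over the prior exceeds $1/2$. ∎
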